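# Rates of the Difference-of-Convex algorithm relative to the optimal value: worst-case examples and a semidefinite barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rates of Rotaru, Patrinos and Glineur for the Difference-of-Convex algorithm (DCA) can be improved by using the lower bound $F^*$ on the objective between the iterates.

For a strongly convex first term and a possibly nonsmooth hypoconvex second term, with lower curvatures of nonnegative sum, we determine the exact rate for every number $N$ of iterations. When the first term is smooth, the known bound on the squared residual improves by a factor whose supremum over the parameters is $N+1$. This disproves its conjectured tightness.

We then give exact interpolation conditions for lower-bounded differences, and classify the resulting performance estimation problems for curvature bounds with $\mu_1+\mu_2\ge0$ and $L_1>\mu_2$. Their feasible sets are semidefinite representable for all $N$ unless $\mu_2<\mu_1<L_2<L_1$. In that case no semidefinite representation of any size exists for large $N$. For rational parameters, it is then NP-hard to decide whether a linear inequality in inner products and function values holds along all runs.

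## 1. Introduction

We are interested in the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f_1(x)-f_2(x),\tag{DC}$$
where the curvature of $f_i$ lies in $[\mu_i,L_i]$ and $F\ge F^*$. Progress of DCA is measured by the residual $G^k=g_1^k-g_2^k$, a difference of subgradients at $x^k$, when one term is smooth (case S). It is measured by a model gap $T$ when neither is (case NS).

Abbaszadehpeivasti, de Klerk and Zamani [2] analyzed convex terms by performance estimation [5, 6]. Rotaru, Patrinos and Glineur [1] allowed a hypoconvex (weakly convex) term. For $L_1>\mu_2$ they proved, in eight regimes,
$$\tfrac12\min_{0\le k\le N}\|G^k\|^2\le\frac{F(x^0)-F^*}{p_iN+\frac1{L_1-\mu_2}},\tag{1}$$
together with a companion bound in terms of $F(x^0)-F(x^N)$. They conjectured that the rates of regimes $p_1,\dots,p_4$ are tight [1, Conjecture 3.2]. Their later work treats proximal gradient descent and the choice of splitting [3], and the gradient mapping [4]. To our knowledge, this line of work uses $F^*$ only through the inequality [2, Lemma 2.1]
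$$F(x^k)-\frac{\|G^k\|^2}{2(L_1-\mu_2)}\ge F^*.\tag{2}$$

For a single smooth function, Drori and Shamir [7] showed that the analogue of (2) loses nothing; see also [8]. We show that a difference behaves otherwise:

- In case (S), with $0<-\mu_2\le\mu_1<L_1<\infty=L_2$, Theorem 3.1 gives the exact rate for all $N$. Bound (1) fails to be tight in an explicit part of regime $p_3$, by a factor that can approach $N+1$ (Corollary 3.1).
- Theorem 4.1 replaces (2) by necessary and sufficient conditions.
- Under Assumption 2.1, Theorem 4.2 and Corollary 4.1 determine when these conditions have a semidefinite description along DCA runs of every length, in unrestricted dimension. The only exception is $\mu_2<\mu_1<L_2<L_1$, which includes the nonconvex proximal gradient method.
- In case (NS), with $0<-\mu_2\le\mu_1$, Theorem 6.1 gives the exact rate. It strictly improves the hypoconvex case of [1, Theorem 5.2].

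## 2. Theoretical background

**Definition 2.1.** A proper lower semicontinuous (lsc) function $f$ belongs to $\mathcal F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and, when $L<\infty$, so is $\frac L2\|\cdot\|^2-f$. We set $\partial f(x)=\partial(f-\frac\mu2\|\cdot\|^2)(x)+\mu x$ and $1/\infty=0$.

**Assumption 2.1.** Throughout, $f_i\in\mathcal F_{\mu_i,L_i}$ with $L_i\in(0,\infty]$ and $\mu_i<L_i$. Moreover $\mu_1+\mu_2\ge0$ and $L_1>\mu_2$. The real number $F^*$ satisfies $F\ge F^*$, meaning that $f_1\ge f_2+F^*$ everywhere.

**DCA iteration.** Choose $g_2^k\in\partial f_2(x^k)$, and let $x^{k+1}$ minimize $f_1-\langle g_2^k,\cdot\rangle$.

A *run of length $N$* is a sequence $(x^k,g_1^k,g_2^k)_{k=0}^N$ with $g_i^k\in\partial f_i(x^k)$ and $g_1^{k+1}=g_2^k$. For $\mu_1\ge0$, runs are exactly the DCA sequences. For $\mu_1<0$, we take this optimality condition as the definition, as does the performance estimation problem of [1]. Residuals always refer to the selected subgradients.

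We use two known results.

**Theorem 2.1** ([6, Theorem 4], [8, Theorem 3.1]). *Finitely many triples $(x^k,g^k,f^k)$ are points, subgradients and values of a function in $\mathcal F_{\mu,L}$ if and only if, for all $j,k$,*
$$f^j-f^k-\langle g^k,x^j-x^k\rangle\ge\frac\mu2\|x^j-x^k\|^2+\frac{\|g^j-g^k-\mu(x^j-x^k)\|^2}{2(L-\mu)}.\tag{3}$$

A set is *semidefinite representable* if it is a linear image of the solution set of a linear matrix inequality. The *copositive cone* $\mathrm{COP}_n$ consists of the symmetric $n\times n$ matrices $M$ with $\kappa^\top M\kappa\ge0$ for all $\kappa\ge0$.

**Theorem 2.2.**

(a) (Bodirsky, Kummer and Thom [9].) *The cone $\mathrm{COP}_5$ is not semidefinite representable.*

(b) (Dickinson and Gijben [10].) *Given $n$ and a rational symmetric matrix $X$, it is NP-hard under Turing reductions to decide whether $\langle X,M\rangle\ge0$ for all $M\in\mathrm{COP}_n$.*

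**Notation:** We write $y_+=\max\{y,0\}$. A weight vector used as a subscript denotes a weighted sum, as in $c_\lambda=\sum_k\lambda_kc^k$.

## 3. Exact rates for the smooth case (S)

In this section $\mu=\mu_1$, $s=-\mu_2$ and $L=L_1$, with $0<s\le\mu<L<\infty$. Define
$$K=L-\mu,\qquad \ell=L+s,\qquad E=\mu L-sK,$$
$$p=\frac{\mu-s}{E},\qquad \bar y=\frac{s^2}{E},\qquad A=\frac{K}{(\mu+s)\ell},\qquad B=\frac{KE}{\mu^2\ell^2}.$$
Since $E-s^2=\ell(\mu-s)$, we have $0<\bar y\le1$. For $s<\mu$ and $L_2=\infty$, the parameters lie in regime $p_3$ of [1], and $p_3=p$. The denominator in (1) is then $D_N^0:=pN+1/\ell$.

**Theorem 3.1 (Exact rate).** *Let $f_1\in\mathcal F_{\mu,L}$ and $f_2\in\mathcal F_{-s,\infty}$, with $0<s\le\mu<L<\infty$. Set $D_N=1/\ell+R_N$, where*
$$R_0=0,\qquad R_{n+1}=\min_{0\le y\le\bar y}\max\big\{Ay^2,\ R_n+p+B(\bar y-y)^2\big\}.\tag{4}$$
*Every run of length $N$ satisfies*
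$$\tfrac12\min_{0\le k\le N}\|G^k\|^2\le\frac{F(x^0)-F^*}{D_N}.$$
*For every $N$, a univariate instance with $F^*=\inf F<F(x^0)$ attains equality.*

The second entry of the maximum accounts for the decrease between two iterates. The first accounts for the valley that DCA jumps over during that step.

**Corollary 3.1 (How far (1) can be improved).** *In the setting of Theorem 3.1:*

1. *If $Ks^4\le(\mu^2-s^2)\ell E$, then $D_N=D_N^0$ for all $N$. Otherwise $D_N>D_N^0$ for all $N\ge1$.*
2. *We have $D_N\le pN+\min\{(N+1)/\ell,\ 1/(\mu+s)\}$.*
3. *For each $N$, the supremum of $D_N/D_N^0$ over $0<s<\mu<L$ is $N+1$.*

For example, (1) is not tight for any $N\ge1$ when $(\mu_1,\mu_2,L_1,L_2)=(10,-9,30,\infty)$. By item 2, the additive term $1/(L_1-\mu_2)$ can never be raised above $1/(\mu_1-\mu_2)$ in this setting. The proofs are in Section 5.2.

**Remark 3.1 (Two smooth terms).** Suppose that $s<\mu$ and $R_1>p$. For all large finite $L_2$, the parameters remain in regime $p_3$, and $p_3<R_1$ because $p_3\to p$. Apply [1, Theorem 3.1] to the first $N-1$ steps and our Theorem 3.1 to the last. This gives the denominator $p_3(N-1)+R_1+1/\ell>p_3N+1/\ell$, so (1) is not tight there either.

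**Remark 3.2.** What we disprove is the tightness of (1). For $L_2=\infty$, the companion bound with $F(x^N)$ is tight: take all $y_k=\bar y$ in the example of Section 5.2. The same data satisfy (2) and (3) with $F^*$ replaced by $F(x^N)-1/(2\ell)$, and then attain (1). A semidefinite program based on (2) and (3) therefore cannot detect the improvement.

## 4. Limits of performance estimation

We return to general parameters and ask what should replace (2). Let
$$a=\frac1{L_1-\mu_1},\quad b=\frac1{L_2-\mu_2},\quad e=\mu_1-\mu_2,\quad \omega=1+ae>0,\quad e'=b\omega-a,$$
$$q(c,h)=\frac{e\|c\|^2-2\langle c,h\rangle+e'\|h\|^2}{2\omega}.$$
To data $(x^k,g_1^k,g_2^k,f_1^k,f_2^k)$ we associate
$$\begin{aligned}
u^k&=g_1^k-\mu_1x^k,& c^k&=x^k-au^k,&\gamma^k&=f_1^k-\tfrac{\mu_1}2\|x^k\|^2-\tfrac a2\|u^k\|^2,\\
h^k&=g_2^k-\mu_2x^k,& z^k&=x^k-bh^k,&\delta^k&=\langle h^k,x^k\rangle-\tfrac b2\|h^k\|^2-f_2^k+\tfrac{\mu_2}2\|x^k\|^2.
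\end{aligned}\tag{5}$$

**Theorem 4.1 (Interpolation with a lower bound).** *Finite data are interpolated by some $f_1\in\mathcal F_{\mu_1,L_1}$ and $f_2\in\mathcal F_{\mu_2,L_2}$ with $F\ge F^*$ if and only if both families of triples satisfy (3) and*
$$\Phi(\lambda,\nu):=\gamma_\lambda+\delta_\nu+q(c_\lambda,h_\nu)\ge F^*\quad\text{for all probability vectors }\lambda,\nu.\tag{6}$$

Inequality (2) is the case in which $\lambda$ and $\nu$ are the same vertex of the simplex.

Let $\mathcal K_N$ be the set of tuples $(\Gamma,(f_1^k),(f_2^k),F^*)$ arising from runs of length $N$ in any dimension. Here $\Gamma$ is the Gram matrix of the vectors $x^k,g_1^k,g_2^k$. This is the exact feasible set of the performance estimation problem.

By Theorem 4.1, $\mathcal K_N$ is described by $\Gamma\succeq0$, the equations $\|g_1^{k+1}-g_2^k\|^2=0$, and the inequalities (3) and (6). All of these except $\Gamma\succeq0$ are linear in the tuple, so $\mathcal K_N$ is a convex cone.

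We call the parameters *interlaced* if $\mu_2<\mu_1<L_2<L_1$, with $L_1=\infty$ allowed.

**Theorem 4.2 (Dichotomy).** *Fix parameters satisfying Assumption 2.1.*

(i) *If they are not interlaced, then $\mathcal K_N$ has a semidefinite representation of size polynomial in $N$.*

(ii) *If they are interlaced, there is an integer $C_0$, depending on them, such that for all $n\ge1$ and $N\ge C_0n$ a linear map sends $\mathcal K_N$ onto $\mathrm{COP}_n$. If the finite parameters are rational, this map is rational and computable in time polynomial in $N$.*

**Corollary 4.1.** *For interlaced parameters and $N\ge5C_0$, the cone $\mathcal K_N$ is not semidefinite representable. For any fixed interlaced parameters that are rational when finite, it is NP-hard under Turing reductions to decide, given $N$ and a rational linear inequality, whether that inequality holds on $\mathcal K_N$.*

*Proof.* Linear images preserve semidefinite representability, so the first claim follows from Theorem 2.2(a). For the second, take $N=C_0n$, pull $\langle X,\cdot\rangle\ge0$ back through the map, and apply Theorem 2.2(b). ∎

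In particular, no finite set of extra sample points, such as a minimizer or points between iterates, makes the usual semidefinite constraints exact. The corollary concerns the whole feasible set. It does not rule out closed forms for particular performance criteria.

**Remark 4.1.** Consider the proximal gradient method with stepsize $\eta\in(0,2/L]$ on $f+g$, where $g$ is proper, lsc and convex, and $f\in\mathcal F_{\mu,L}$ with $\mu<0<L<\infty$. This is DCA for $f_1=g+\frac1{2\eta}\|\cdot\|^2$ and $f_2=\frac1{2\eta}\|\cdot\|^2-f$; see [3]. Its parameters $\frac1\eta-L<\frac1\eta<\frac1\eta-\mu<\infty$ are interlaced.

## 5. Proofs

### 5.1 Conjugate representation and proof of Theorem 4.1

The following lemma combines the conjugation technique of [6] with a form of Toland duality [11].

**Lemma 5.1.** *As $P$ and $Q$ range over proper lsc convex functions, the formulas*
$$f_1(x)=\tfrac{\mu_1}2\|x\|^2+\min_c\Big\{P(c)+\tfrac{\|x-c\|^2}{2a}\Big\},\qquad f_2(x)=\tfrac{\mu_2}2\|x\|^2+\sup_h\Big\{\langle h,x\rangle-\tfrac b2\|h\|^2-Q(h)\Big\}$$
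*produce exactly the classes $\mathcal F_{\mu_1,L_1}$ and $\mathcal F_{\mu_2,L_2}$. For $a=0$, the minimum means $P(x)$. These functions interpolate given data if and only if*
$$P(c^k)=\gamma^k,\quad u^k\in\partial P(c^k),\quad Q(h^k)=\delta^k,\quad z^k\in\partial Q(h^k).\tag{7}$$
*They satisfy $F\ge F^*$ if and only if $P(c)+Q(h)+q(c,h)\ge F^*$ for all $c,h$.*

*Proof.* Let $\tilde f_i=f_i-\frac{\mu_i}2\|\cdot\|^2$. By the duality between smoothness and strong convexity, membership in the two classes means that
$$\tilde f_1^*=P^*+\tfrac a2\|\cdot\|^2,\qquad \tilde f_2^*=Q+\tfrac b2\|\cdot\|^2$$
for some proper lsc convex $P,Q$. Conjugating gives the formulas.

It also follows that $u\in\partial\tilde f_1(x)$ is equivalent to $u\in\partial P(x-au)$, and that $h\in\partial\tilde f_2(x)$ is equivalent to $x-bh\in\partial Q(h)$. Fenchel's equality gives the values in (7).

Finally, $F\ge F^*$ means that, for all $x,c,h$,
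$$P(c)+Q(h)+\tfrac e2\|x\|^2+\tfrac1{2a}\|x-c\|^2-\langle h,x\rangle+\tfrac b2\|h\|^2\ge F^*,$$
with $x=c$ imposed if $a=0$. Since $L_1>\mu_2$, the minimum over $x$ is attained at $(c+ah)/\omega$. Its value is $P(c)+Q(h)+q(c,h)$. ∎

*Proof of Theorem 4.1.* Necessity follows from Theorem 2.1 and Lemma 5.1, because $P(c_\lambda)\le\gamma_\lambda$ and $Q(h_\nu)\le\delta_\nu$.

Conversely, (3) provides $P,Q$ satisfying (7). Define the polyhedral functions
$$\hat P(c)=\min\{\gamma_\lambda:c_\lambda=c\},\qquad \hat Q(h)=\min\{\delta_\nu:h_\nu=h\},$$
where the minima are over probability vectors and $\min\emptyset=\infty$. They majorize $P$ and $Q$ and agree with them at the data points, so they also satisfy (7). Condition (6) states that $\hat P+\hat Q+q\ge F^*$. Lemma 5.1 concludes. ∎

### 5.2 Proofs of Theorem 3.1 and Corollary 3.1

**One step.** Consider a step $x\mapsto x^+$ whose residual $G$ at $x$ is nonzero. We claim that some $y\in\mathbb R$ satisfies both
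$$2(F(x)-F(x^+))\ge\|G\|^2\big(p+B(y-\bar y)^2\big),\tag{8}$$
$$2(F(x)-F^*)\ge\|G\|^2\big(1/\ell+Ay_+^2\big).\tag{9}$$

Translate, and subtract one affine function from both terms, so that $x^+=0$, $g_2=g_1^+=0$ and $f_1(0)=0$. By (7), $P\ge P(0)=0$. Let $c$ and $\gamma=P(c)\ge0$ be the quantities (5) at $x$, and let $v=x-c$. Then
$$x=\frac{G+Kc}L,\qquad v=\frac{G-\mu c}L,\qquad f_1(x)=\tfrac\mu2\|x\|^2+\tfrac K2\|v\|^2+\gamma.$$
We also have $f_2(w)\ge f_2(x)-\frac s2\|w-x\|^2$ for all $w$. Set
$$t=\|c\|/\|G\|,\qquad y=(\mu\ell t-s)/L.$$

Taking $w=0$ and using $\langle G,c\rangle\le t\|G\|^2$, we obtain
$$\begin{aligned}2(F(x)-F(0))&\ge(\mu-s)\|x\|^2+K\|v\|^2=\frac{(L-s)\|G\|^2-2sK\langle G,c\rangle+KE\|c\|^2}{L^2}\\&\ge\|G\|^2\Big(p+\frac{KE}{L^2}\big(t-\tfrac sE\big)^2\Big).\end{aligned}$$
This is (8), because $y-\bar y=\mu\ell(t-s/E)/L$.

For $\tau\in[0,1]$, convexity gives $P((1-\tau)c)\le\gamma$. Hence
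$$F(w)\le U(w):=\tfrac\mu2\|w\|^2+\tfrac K2\|w-(1-\tau)c\|^2+\gamma-f_2(x)+\tfrac s2\|w-x\|^2.$$
The quadratic $U$ has Hessian $\ell I$, and
$$\nabla U(x)=G+K\tau c,\qquad 2(U(x)-F(x))=K\big(2\tau\langle v,c\rangle+\tau^2\|c\|^2\big).$$
From $F^*\le\min U=U(x)-\|\nabla U(x)\|^2/(2\ell)$ we get
$$\begin{aligned}2(F(x)-F^*)&\ge\frac{\|G\|^2}\ell+\frac K\ell\Big(2\tau\,\frac{\mu\ell\|c\|^2-s\langle G,c\rangle}L-(\mu+s)\tau^2\|c\|^2\Big)\\&\ge\frac{\|G\|^2}\ell\Big(1+K\big(2\tau ty-(\mu+s)\tau^2t^2\big)\Big).\end{aligned}$$
Since $y\le\mu\ell t/L\le(\mu+s)t$, we can choose $\tau\in[0,1]$ with $\tau t=y_+/(\mu+s)$. This gives (9).

**Upper bound.** Let $g=\min_k\|G^k\|$, which we may assume positive. We show by induction that $2(F(x^{N-n})-F^*)\ge g^2D_n$. The case $n=0$ is (2). If the claim holds for $n<N$, then (8) and (9) give, for some $y$,
$$2(F(x^{N-n-1})-F^*)\ge g^2\Big(1/\ell+\max\{Ay_+^2,\ R_n+p+B(y-\bar y)^2\}\Big).$$
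Projecting $y$ onto $[0,\bar y]$ increases neither entry of the maximum. The right-hand side is therefore at least $g^2D_{n+1}$.

**Matching example.** The construction follows the pattern of [2, Example 3.1], with unequal steps. For $0\le k<N$, let $y_k$ attain the minimum defining $R_{N-k}$. Set
$$v_k=\frac{1-y_k}\ell\ge0,\qquad t_k=\frac{1-Lv_k}\mu>0,\qquad x^0=0,\qquad x^{k+1}=x^k+v_k+t_k.$$

Let $f_1$ be continuously differentiable with $f_1'(0)=-1$, with curvature $\mu$ on each interval $[x^k+v_k,x^{k+1}]$ and curvature $L$ elsewhere. Then $f_1'(x^k)=k-1$.

Let $f_2$ be continuous with derivative $k-s(w-x^k)$ on $(x^k,x^{k+1})$. Use the formula for $k=0$ also on $(-\infty,0)$, and the one for $k=N$ on $(x^N,\infty)$. All jumps of $f_2'$ are upward, so $f_2\in\mathcal F_{-s,\infty}$. Selecting $g_2^k=k$ gives a run with $G^k=-1$ for all $k$.

On $(x^k,x^{k+1})$, the derivative $F'$ rises from $-1$ to $-y_k$ with slope $\ell$. It then rises with slope $\mu+s$ to the positive value $s(v_k+t_k)$. Integration gives
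$$2\Big(F(x^k)-\min_{[x^k,x^{k+1}]}F\Big)=\frac{1-y_k^2}\ell+\frac{y_k^2}{\mu+s}=\frac1\ell+Ay_k^2,$$
$$2\big(F(x^k)-F(x^{k+1})\big)=(\mu-s)(v_k+t_k)^2+Kv_k^2=p+B(\bar y-y_k)^2.$$
On $[x^N,\infty)$, the minimum of $F$ is $F(x^N)-1/(2\ell)$. Backward induction with (4) yields
$$2\Big(F(x^k)-\inf_{[x^k,\infty)}F\Big)=D_{N-k}.$$
As $F$ decreases on $(-\infty,0]$, we conclude that $2(F(x^0)-\inf F)=D_N$. ∎

*Proof of Corollary 3.1.*

1. The stated condition is $A\bar y^2\le p$. We always have $R_{n+1}\ge R_n+p$, and under the condition the choice $y=\bar y$ gives equality. If the condition fails, the maximum defining $R_1$ exceeds $p$ for every $y$. Then $R_1>p$, and so $R_N>pN$.

2. Choosing $y=\bar y$ in (4) gives $R_N\le pN+A$, and $1/\ell+A=1/(\mu+s)$. Choosing $y=0$ gives $R_N\le N(p+B\bar y^2)$, and $B\bar y^2=Ks^4/(E\mu^2\ell^2)\le1/\ell$.

3. Item 2 bounds the ratio by $N+1$. Now fix $s=\mu$, so that $p=0$ and $\bar y=1$, and let $L\to\infty$. Then $\ell A\to\infty$ and $\ell B\to1$. A minimizer $y$ in (4) satisfies $\ell Ay^2\le\ell R_{n+1}\le n+1$, so it tends to $0$. Since $\ell R_{n+1}\ge\ell R_n+\ell B(1-y)^2$, we get $\ell R_N\to N$, and the ratio tends to $N+1$. The ratio is continuous in $s$, so restricting to $s<\mu$ leaves the supremum unchanged. ∎

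### 5.3 Proof of Theorem 4.2(i)

We have $e'=ab(L_1-L_2)$ when both upper curvatures are finite, $e'=b$ when $L_1=\infty$, and $e'=-a$ when $L_2=\infty$. Also $1-ee'=\omega(1-be)$, which is positive exactly when $\mu_1<L_2$. Thus interlacing is equivalent to
$$e>0,\qquad e'>0,\qquad ee'<1.\tag{10}$$

Suppose that (10) fails and that $\Gamma\succeq0$. There are three cases.

- If $e\le0$, then $\Phi$ is concave in $\lambda$, so only vertices $\lambda$ matter. At each vertex, $\Phi$ is convex or concave in $\nu$, according to the sign of $e'$.
- If $e'\le0$, the same holds with $\lambda$ and $\nu$ exchanged.
- If $e,e'>0$ and $ee'\ge1$, then $\Phi$ is jointly convex.

So (6) asks that at most $N+1$ quadratics, each concave or convex, be nonnegative on polytopes with at most $(N+1)^2$ vertices. The coefficients of these quadratics are linear in the tuple.

A concave quadratic needs checking only at the vertices. A convex one is nonnegative on the polytope if and only if it has a global affine minorant that is nonnegative at the vertices. For necessity, take its tangent at a minimizer over the polytope. Introduce the coefficients of this minorant as auxiliary variables. Global nonnegativity of the difference, which is a quadratic, is a linear matrix inequality of order $O(N)$. ∎

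### 5.4 Proof of Theorem 4.2(ii)

Assume (10). Then $b>0$, $be<1$ and $\mu_1>0$.

We build a run in $\mathbb C\times\mathbb C\times\mathbb R^{3n}$, identifying $\mathbb C$ with $\mathbb R^2$, and call the three blocks I, II and III. Block III encodes a copositive matrix. In blocks I and II the run spirals around the origin. The spirals create slack in the interpolation inequalities, which lets us steer block III, and they cancel in suitable averages.

**Lemma 5.2 (Spirals).** *Let $0<\rho<1$, and let complex numbers $\theta_m$ converge to a real number larger than $\underline\theta>0$. For all large $m$ and every $w_0\ne0$, there is a differentiable $\underline\theta$-strongly convex function $V:\mathbb C\to\mathbb R$ with $V(0)=0$ and $\nabla V(0)=0$, such that*
$$\nabla V(w)=\theta_mw\quad\text{at all points }w=w_0\big(\rho\exp(\mathrm i\pi/m)\big)^k,\ k\ge0.$$

*Proof.* Replacing $V$ by $|w_0|^2V(\cdot/w_0)$ reduces the claim to $w_0=1$. With $\tau=\pi/(m\log\rho)$, let
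$$V(w)=\tfrac12(\operatorname{Re}\theta_m+\tau\operatorname{Im}\theta_m)|w|^2+(\operatorname{Im}\theta_m)\,|w|^2\sin(\arg w-\tau\log|w|).$$
At the given points, the argument of the sine vanishes modulo $2\pi$. The radial and tangential components of $\nabla V$ there are $|w|\operatorname{Re}\theta_m$ and $|w|\operatorname{Im}\theta_m$, as required.

For $|\tau|\le1$, the function $|w|^2\sin(\arg w-\tau\log|w|)$ is $C^1$, and its Hessian off the origin is bounded by an absolute constant. Its gradient is therefore uniformly Lipschitz. Since $\operatorname{Im}\theta_m\to0$, strong convexity follows for large $m$. ∎

**Step 1: two convex functions.** Choose rationals $\rho,r$ with
$$L_2/L_1<r<1,\qquad \max\{0,\mu_2/\mu_1\}<\rho<r^2.$$
Put
$$\zeta=\rho\exp(\mathrm i\pi/m),\quad \xi=r\exp(\mathrm i\pi/m),\quad \varphi=\mu_1\zeta-\mu_2,\quad \psi=L_2/\xi-\mu_1.$$
As $m\to\infty$, $\varphi$ tends to a number in $(0,e)$. So $1/\varphi-b$ has a real limit larger than $(1-be)/e$.

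Similarly, $\psi$ tends to a number in $(L_2-\mu_1,L_1-\mu_1)$. The map $t\mapsto t/(1-at)$ increases on $[L_2-\mu_1,L_1-\mu_1)$ and equals $(1-be)/e'$ at the left endpoint. So $\psi/(1-a\psi)$ has a real limit larger than $(1-be)/e'$.

Fix $m$ large. For any $\sigma>0$, Lemma 5.2 gives functions $Q_{\rm I}$ and $P_{\rm II}$, strongly convex with moduli $(1-be)/e$ and $(1-be)/e'$ respectively. They vanish at $0$ together with their gradients, and
$$\nabla Q_{\rm I}(\varphi\zeta^k)=(1-b\varphi)\zeta^k,\qquad \nabla P_{\rm II}\big((1-a\psi)\sigma\xi^k\big)=\psi\sigma\xi^k.$$
We have $\min_cq(c,h)=-\frac{1-be}{2e}|h|^2$ and $\min_hq(c,h)=-\frac{1-be}{2e'}|c|^2$. Therefore
$$Q_{\rm I}(h)+q(c,h)\ge0,\qquad P_{\rm II}(c)+q(c,h)\ge0\qquad(c,h\in\mathbb C).\tag{11}$$

**Step 2: the first two blocks.** Let $n_1=2mn$ and $n_2=\Lambda n_1$, where the integer $\Lambda\ge2$ is chosen below. Let $C_0=2m(\Lambda+1)$, so that $N\ge n_1+n_2$. In every block we set $g_1^{k+1}=g_2^k$ and $g_1^0=\mu_1x^0$. The remaining vectors are as follows.

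| Block | $x^k$ | $g_2^k$ |
|---|---|---|
| I | $\zeta^k$ if $k\le n_2$, otherwise $0$ | $\mu_1\zeta^{k+1}$ if $k\le n_2$, otherwise $0$ |
| II | $\sigma\xi^k$ if $k>n_1$, otherwise $0$ | $L_2\sigma\xi^k$ if $k\ge n_1$, otherwise $0$ |

Substitution in (5) gives:

- In block I, $h^k=\varphi x^k$ and $z^k=\nabla Q_{\rm I}(h^k)$ for all $k$. Also $u^k=0$, except that $u^{n_2+1}=\mu_1\zeta^{n_2+1}$.
- In block II, $c^k=(1-a\psi)x^k$ and $u^k=\nabla P_{\rm II}(c^k)$ for all $k$. Also $z^k=0$, except that $z^{n_1}=-bL_2\sigma\xi^{n_1}$.

Let $P_0(c)=P_{\rm II}(c_{\rm II})$ and $Q_0(h)=Q_{\rm I}(h_{\rm I})$. We now choose $\sigma$ and $\Lambda$ so that, for all $j\ne k$,
$$P_0(c^j)-P_0(c^k)-\langle u^k,c^j-c^k\rangle>0\qquad\text{if }k>n_1,\tag{12}$$
$$Q_0(h^j)-Q_0(h^k)-\langle z^k,h^j-h^k\rangle>0\qquad\text{if }k\le n_2.\tag{13}$$
Below, $C\ge1$ is a sufficiently large constant, independent of $n,N,\sigma$ and $\Lambda$.

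In (13) we have $|x_{\rm I}^j-x_{\rm I}^k|\ge(1-\rho)\rho^k$. By strong convexity, block I contributes at least $\rho^{2k}/C$. Block II contributes only for $k=n_1$, and then at most $C\sigma^2$ in absolute value. Hence (13) holds with $\sigma^2=\rho^{2n_1}/(2C^2)$.

In (12) we have $|x_{\rm II}^j-x_{\rm II}^k|\ge(1-r)\sigma r^k$, so block II contributes at least $\sigma^2r^{2k}/C$. Block I contributes only for $k=n_2+1$, and then at most $C\rho^{n_2+1}$ in absolute value. Hence (12) holds provided that
$$(\rho/r^2)^{n_2+1}<\rho^{2n_1}/(2C^4).$$
This is true for every $n\ge1$ once $(\rho/r^2)^\Lambda<\rho^2/(2C^4)$. Fix such a $\Lambda$.

**Step 3: encoding a matrix.** Let $M\in\mathrm{COP}_n$ and $\chi=(ee')^{-1/2}>1$. Every symmetric matrix is a difference of positive semidefinite matrices, so there are $v_i^\pm\in\mathbb R^n$ with
$$\omega M_{ij}=\langle v_i^+,v_j^+\rangle-(\chi-1)\langle v_i^-,v_j^-\rangle.$$
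Set $\alpha_i=(v_i^+,0,v_i^-)/\sqrt e$ and $\beta_i=(0,v_i^+,v_i^-)/\sqrt{e'}$.

Any two probability vectors can be written as $\kappa+\eta$ and $\kappa-\eta$, where $\kappa$ is a probability vector. Expanding gives
$$q(\alpha_{\kappa+\eta},\beta_{\kappa-\eta})=\kappa^\top M\kappa+\frac{\|v_\eta^+\|^2+(1+\chi)\|v_\eta^-\|^2}{\omega}\ge0.\tag{14}$$

For $0<\varepsilon\le1$, let $d_\alpha$ and $d_\beta$ be the distances to $\operatorname{conv}\{\varepsilon\alpha_i\}$ and $\operatorname{conv}\{\varepsilon\beta_i\}$. Define the convex functions
$$P_{\rm III}=W(d_\alpha+d_\alpha^2),\qquad Q_{\rm III}=W(d_\beta+d_\beta^2).$$
Expand $q(c,h)$ around the projections of $c$ and $h$ onto these two uniformly bounded sets. At the projections, $q\ge0$ by (14). So for some $W>0$ independent of $\varepsilon$,
$$P_{\rm III}(c)+Q_{\rm III}(h)+q(c,h)\ge0\qquad(c,h\in\mathbb R^{3n}).\tag{15}$$

**Step 4: the third block.** For $1\le i\le n$, let $k_i=2m(i-1)$ and $k_i'=n_2+1+k_i$. Put $\iota(k)=i$ for $k\in\{k_i,k_i+m,k_i',k_i'+m\}$, and $\iota(k)=1$ for all other $k$. In block III, set
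$$x^k=\begin{cases}\varepsilon\alpha_{\iota(k)}&k\le n_1,\\0&n_1<k\le n_2,\\\varepsilon b\beta_{\iota(k)}&k>n_2,\end{cases}\qquad g_2^k=\begin{cases}\mu_1x^{k+1}&k<n_1,\\0&n_1\le k\le n_2,\\L_2x^k&k>n_2.\end{cases}$$
In the full space we then have
$$\begin{aligned}u^k&=0,& c^k&=(\zeta^k,\,0,\,\varepsilon\alpha_{\iota(k)})&&\text{for }k\le n_1,\\ z^k&=0,& h^k&=(0,\,\sigma\xi^k/b,\,\varepsilon\beta_{\iota(k)})&&\text{for }k>n_2.\end{aligned}\tag{16}$$

Let $P_\varepsilon(c)=P_0(c)+P_{\rm III}(c_{\rm III})$ and $Q_\varepsilon(h)=Q_0(h)+Q_{\rm III}(h_{\rm III})$. All third-block vectors, and the values of $P_{\rm III}$ and $Q_{\rm III}$ at them, are $O(\varepsilon)$. For small $\varepsilon$, the finitely many strict inequalities (12) and (13) therefore hold in the full space for $P_\varepsilon$ and $Q_\varepsilon$. Fix such an $\varepsilon$ and define
$$P(c)=\max\Big\{P_\varepsilon(c),\ \max_{k>n_1}\big[P_\varepsilon(c^k)+\langle u^k,c-c^k\rangle\big]\Big\},$$
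$$Q(h)=\max\Big\{Q_\varepsilon(h),\ \max_{k\le n_2}\big[Q_\varepsilon(h^k)+\langle z^k,h-h^k\rangle\big]\Big\}.$$

By (12), $P(c^k)=P_\varepsilon(c^k)$ for every $k$. For $k>n_1$, the $k$-th affine piece touches $P$ at $c^k$, so $u^k\in\partial P(c^k)$. For $k\le n_1$, (16) gives $P(c^k)=0=\min P$ and $u^k=0$, so again $u^k\in\partial P(c^k)$. In the same way, (13) and (16) give $z^k\in\partial Q(h^k)$ for all $k$, and $Q(h^k)=0$ for $k>n_2$.

The form $q$ is additive over the blocks, so (11) and (15) yield
$$P+Q+q\ge P_\varepsilon+Q_\varepsilon+q\ge0.$$
Lemma 5.1 now provides admissible functions $f_1,f_2$ with $F\ge0$ for which our sequence is a run. We take $F^*=0$.

**Step 5: the linear map.** Let $\mathbf e_k$ denote the coordinate vectors. For a probability vector $\kappa\in\mathbb R^n$, define
$$\lambda(\kappa)=\sum_i\kappa_i\frac{\rho^m\mathbf e_{k_i}+\mathbf e_{k_i+m}}{1+\rho^m},\qquad\nu(\kappa)=\sum_i\kappa_i\frac{r^m\mathbf e_{k_i'}+\mathbf e_{k_i'+m}}{1+r^m}.$$
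These weights do not depend on $M$. For any tuple $Z$, homogenizing with $\sum_i\kappa_i=1$ gives a unique symmetric matrix $\mathcal M(Z)$ such that
$$\Phi(\lambda(\kappa),\nu(\kappa))-F^*=\kappa^\top\mathcal M(Z)\kappa$$
for all probability vectors $\kappa$. The map $\mathcal M$ is linear. For fixed rational parameters, it is rational and computable in polynomial time. By (6), $\mathcal M(\mathcal K_N)\subseteq\mathrm{COP}_n$.

Now let $Z$ come from the run constructed above. Since $\zeta^m=-\rho^m$ and $\xi^m=-r^m$, (16) gives
$$c_{\lambda(\kappa)}=(0,0,\varepsilon\alpha_\kappa),\qquad h_{\nu(\kappa)}=(0,0,\varepsilon\beta_\kappa),\qquad\gamma_{\lambda(\kappa)}=\delta_{\nu(\kappa)}=0.$$
Identity (14) with $\eta=0$ shows that $\mathcal M(Z)=\varepsilon^2M$. As $\mathcal K_N$ is a cone, $\mathcal M(\mathcal K_N)=\mathrm{COP}_n$. ∎

## 6. Exact rates for the nonsmooth case (NS)

For $L_1=L_2=\infty$, the criterion of [1, 2] is
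$$T(x^k)=f_1(x^k)-f_1(x^{k+1})-\langle g_2^k,x^k-x^{k+1}\rangle.$$

**Theorem 6.1.** *Let $f_1\in\mathcal F_{\mu,\infty}$ and $f_2\in\mathcal F_{-s,\infty}$, with $0<s\le\mu$. Every run of length $N\ge1$ satisfies*
$$\min_{0\le k<N}T(x^k)\le\frac{F(x^0)-F^*}{\frac{\mu-s}\mu N+\frac{s^2}{\mu(\mu+s)}}.$$
*For every $N$, a univariate instance with $F^*=\inf F<F(x^0)$ attains equality.*

*Proof.* Consider a step $x\mapsto x^+$ and let $\Delta=x^+-x$. For $\tau\in[0,1]$, the lower curvature bounds give
$$F(x+\tau\Delta)\le F(x)-\tau T(x)+\tfrac\tau2\big(s\tau-\mu(1-\tau)\big)\|\Delta\|^2.$$
Take $\tau=1$ and use $T(x)\ge\frac\mu2\|\Delta\|^2$. This recovers the decrease $F(x)-F(x^+)\ge\frac{\mu-s}\mu T(x)$ of [1, Theorem 5.1]. Taking $\tau=\frac\mu{\mu+s}$ instead gives $F(x)-F^*\ge\frac\mu{\mu+s}T(x)$.

Apply the first estimate to $N-1$ steps and the second to the last step. The bound follows because $\frac\mu{\mu+s}-\frac{\mu-s}\mu=\frac{s^2}{\mu(\mu+s)}$.

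For equality, let $f_1(w)=\frac\mu2w^2$. Let $f_2$ be continuous with derivative $\mu(k+1)-s(w-k)$ on $(k,k+1)$ for $0\le k<N$, and extend the first and last pieces to infinity. The jumps of $f_2'$ are upward, so $f_2\in\mathcal F_{-s,\infty}$. Selecting right derivatives from $x^0=0$ gives $x^k=k$ and $T(x^k)=\mu/2$.

On the $k$-th piece, $F'(w)=-\mu+(\mu+s)(w-k)$. Therefore
$$F(x^0)-\inf F=(N-1)\frac{\mu-s}2+\frac{\mu^2}{2(\mu+s)},$$
which gives equality. ∎

The second term of the denominator is absent from [1, Theorem 5.2]. It keeps the bound finite as $\mu_1+\mu_2\to0$.

## 7. Conclusion

A lower bound on $F$ constrains DCA between its iterates as well as at them. For $0<-\mu_2\le\mu_1$ and $L_2=\infty$, this yields exact rates. The coefficients of $N$ found in [1] cannot be improved there, but the bounds themselves can be, by arbitrarily large factors.

Under Assumption 2.1, the full effect of the lower bound is captured by a semidefinite program of polynomial size unless the curvatures interlace. When they do, no semidefinite description of the feasible set exists for long runs. We have not determined the shortest run for which this happens, nor the exact rate relative to $F^*$ for all finite $L_2$.

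## References

[1] T. Rotaru, P. Patrinos, F. Glineur, "Improved convergence rates for the Difference-of-Convex algorithm," arXiv:2403.16864, 2024.

[2] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani, "On the rate of convergence of the Difference-of-Convex Algorithm (DCA)," arXiv:2109.13566, 2021.

[3] T. Rotaru, P. Patrinos, F. Glineur, "Tight analysis of Difference-of-Convex Algorithm (DCA) improves convergence rates for proximal gradient descent," *AISTATS*, PMLR 258:4114–4122, 2025.

[4] T. Rotaru, P. Patrinos, F. Glineur, "Tight convergence rates in gradient mapping for the Difference-of-Convex algorithm," *Modelling, Computation and Optimization in Information Systems and Management Sciences*, 2025.

[5] Y. Drori, M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," *Math. Program.* 145, 2014.

[6] A. B. Taylor, J. M. Hendrickx, F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.* 161, 2017.

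[7] Y. Drori, O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *ICML*, 2020.

[8] T. Rotaru, F. Glineur, P. Patrinos, "Tight convergence rates of the gradient method on smooth hypoconvex functions," arXiv:2203.00775, 2022.

[9] M. Bodirsky, M. Kummer, A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312, 2022.

[10] P. J. C. Dickinson, L. Gijben, "On the computational complexity of membership problems for the completely positive cone and its dual," *Comput. Optim. Appl.* 57, 2014.

[11] J. F. Toland, "A duality principle for non-convex optimisation and the calculus of variations," *Arch. Rational Mech. Anal.* 71, 1979.
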